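# Sequentialization Is a Nearly Optimal Reduction of Huge Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Any finite action space can be reduced to two actions by letting the agent spell out its choice bit by bit. Keeping the process Markov then costs about one extra state per action. We ask whether a cleverer reduction can avoid this cost, using random transitions, loops, reward shaping and an unlimited horizon.

For two broad classes of combinatorial action spaces, we show that these devices add little to sequentialization with merged prefixes.

- For $d$ coordinates under arbitrary pairwise constraints, every exact reduction with $S$ states yields an exact, deterministic, loop-free one with $(Sd|\mathcal B|)^{O(\log d)}$ states, where $\mathcal B$ is the alphabet.
- For resource-constrained actions, an analogous statement holds for approximate reductions, even with arbitrary convex backups.

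It follows that the cost of exactly reducing a bounded-degree conflict graph is exponential in its treewidth. The best reduction of size $N$ for $n\times n$ assignments loses a factor $\sqrt{n/\log N}$, up to one logarithm. For some action spaces, every constant-factor reduction is nearly as large as the full decision tree.

## 1 Introduction

A reinforcement learning (RL) agent that bootstraps must maximize over its actions in every backup [1]. In scheduling, dispatching and multi-agent control, an action is a combination of many small choices, and there are too many combinations to enumerate.

Majeed and Hutter [2] remove this maximization by *sequentializing* the action: the agent walks down a binary tree whose leaves are the actions. They prove that this preserves values in every history-based environment. A related exchange of controls for states appears in [3]. For a Markov decision process (MDP), the construction remains Markov if each state is replaced by $|\mathcal A|-1$ states, where $\mathcal A$ is the action space.

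Extreme state aggregation [4] can then shrink the dependence on $|\mathcal A|$ to polylogarithmic [2, 5]. However, the aggregation is built from the optimal values, so it presupposes the maximization that we wanted to remove. This leaves a basic question. *When can a huge action space be replaced by a small two-action MDP, without knowing the rewards?*

The obvious economy is to merge prefixes that have the same legal completions. This turns the tree into a *decision diagram*. A general MDP has two further devices. It can use chance, for instance by splitting a problem in two and solving a random half at double reward. It can also use loops. Suppose the action is an assortment of $n$ products, and a customer picks uniformly among the offered products and an outside option. An MDP can draw a product, ask the agent whether it is offered, and redraw if it is not [6]. This represents $2^n$ actions with $O(n)$ states.

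We prove that for large classes of action spaces with 0/1 features, decision diagrams are nevertheless optimal up to quasi-polynomial overhead. Theorem 4.4 shows this for exact reductions under arbitrary pairwise constraints. Theorem 5.3 shows it for approximate reductions under resource constraints, with a polylogarithmic loss in accuracy. The overhead there is quasi-polynomial when the approximation factor and the number of resources per option are polylogarithmic. Both theorems hold for each individual action space. Neither restricts the horizon or the precision of the probabilities.

Earlier lower bounds concern circuits. Jerrum and Snir [7] treat exact $(\max,+)$ circuits, and Jukna and Seiwert [8] treat approximate ones. These circuits have neither averaging nor loops. Hertrich and Loho [9] allow averaging and derive bounds from the size of linear programs, which gives nothing for assignments. The closest work is by Hertrich and Stargalla [10]. They prove exponential bounds for acyclic $(\max,+)$ circuits with positive scalars that compute optimal assignments or directed spanning trees exactly.

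The monotone Boolean bounds for matching in [11, 12] are at most stretched-exponential. Moreover, unrolling value iteration into a circuit multiplies the size by the horizon, which is unbounded here. We therefore work directly with the Bellman fixed point.

Section 2 fixes notation and Section 3 defines the models. Section 4 treats exact reductions and Section 5 approximate ones. Section 6 discusses what remains open.

## 2 Notation

We write $[d]=\{1,\dots,d\}$ and identify a set with its indicator vector. For a weight vector $w$ and a set $F$, let $w(F)=\sum_{e\in F}w_e$. We abbreviate $P\cup\{u\}$ to $P+u$. The number of subsets of an $n$-set with at most $p$ elements is $\binom{n}{\le p}$. It is at most $(n+1)^p$, and at most $(\mathrm en/p)^p$ for $0<p\le n$. A sum of independent indicators with mean $\nu$ reaches $t\ge\nu$ with probability at most $(\mathrm e\nu/t)^t$.

## 3 Problem Setup

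### 3.1 Combinatorial Actions

An action is a subset of a finite set $E$ of features. For $x\in\mathbb R^E$, let
$$\mu(x):=\max_{a\in\mathcal A}\langle a,x\rangle .$$
If rewards and transition probabilities are affine in the features, then so is the optimal action-value function. Every backup is then an evaluation of $\mu$.

Conversely, every $x\in[0,1]^E$ arises in a *two-step environment*. Action $a$ leads to each state $e\in a$ with probability $1/\max_{\dot a}|\dot a|$ and otherwise stops. State $e$ pays $x_e$ and stops.

We consider two classes of action spaces.

**Definition 3.1 (Pairwise constraints).** For each pair of coordinates in $[d]$, some pairs of symbols from $\mathcal B$ are forbidden. The actions are the strings in $\mathcal B^d$ that contain no forbidden pair, and we assume there is at least one. Here $E=[d]\times\mathcal B$, and the features of $a$ are the pairs $(j,a_j)$.

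Examples include permutations, colourings and independent sets. Coordination graphs [13] are covered by adding one coordinate for each interacting pair of agents.

**Definition 3.2 (Resource constraints).** Each feature $e\in E$, now called an *option*, is a nonempty set of at most $r$ resources from a set $U$. The actions are the sets of pairwise disjoint options.

For $r=2$ this includes the matchings of any graph.

### 3.2 Reductions

**Definition 3.3 (Reduction).** A reduction is a finite two-action MDP with an initial state and rewards $\langle f(s,b),x\rangle$, where $f(s,b)\in\mathbb R^E$. Neither $f$ nor the transition probabilities $p(s'|s,b)$ depend on $x$. The process stops almost surely from every state under every policy. Let $V(x)$ be the optimal expected total reward. The reduction is

- *exact* if $V=\mu$ on $\mathbb R^E$;
- *sound* if $V\le\mu$ on $\mathbb R^E$;
- *$\kappa$-accurate* if it is sound and $V\ge\mu/\kappa$ on $[0,1]^E$.

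Discounting is a stopping probability, and any rescaling of values can be absorbed into $f$. Soundness says that the expected total of $f$ under each policy lies in the convex hull of $\mathcal A$. In other words, each policy lifts to a randomized action of the same value.

**Definition 3.4 (Decision diagram).** A decision diagram is a deterministic, acyclic reduction in which every $f(s,b)$ is a 0/1 vector and the vectors along each complete run sum to an action.

The tree of [2] is an exact decision diagram. In general, prefixes may be merged and an action may have several code words.

### 3.3 Bellman Systems

It is convenient to split the Bellman equations into binary steps.

**Definition 3.5 (Bellman system).** A Bellman system has finitely many nodes, one of which is the root. A *leaf* $i$ has the equation $v_i=x_e$ or $v_i=\text{const}$. Every other node has an equation
$$v_i=T_i(v_{i'},v_{i''}),$$
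where $T_i:\mathbb R^2\to\mathbb R$ is convex and nondecreasing. Cycles are allowed.

A *subsolution* satisfies the equations with $\le$, and a *supersolution* with $\ge$. For each $x\in[0,1]^E$ we require a solution $v(x)$ that lies above all subsolutions and below all supersolutions. Its root value is $V(x)$.

The system is *$\kappa$-accurate* if $\mu/\kappa\le V\le\mu$ on $[0,1]^E$. It is *max-linear* if all constant leaves are zero and each $T_i$ is a maximum or a nonnegative linear combination.

By monotonicity, the requirement on $v(x)$ holds whenever value iteration converges to the same limit from every starting point. Discounted soft (log-sum-exp) Bellman equations are thus included.

**Lemma 3.6 (Normal form).** *If a reduction with $S$ states is sound, or has $f\ge0$, then its value on $[0,1]^E$ is that of a max-linear system with $O(S(S+|E|))$ nodes.*

*Proof.* We remove negative entries by potential-based shaping [14]; an acyclic version of this step is in [9]. Let $\Phi_s(e)$ be the least expected total of $f_e$ from state $s$. By the Bellman equation for $\Phi$,
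$$f'(s,b):=f(s,b)+\sum_{s'}p(s'|s,b)\Phi_{s'}-\Phi_s\ \ge\ 0 .$$
The potentials telescope, so $V(x)=V'(x)+\langle\Phi_{s_0},x\rangle$, where $V'$ is the value under $f'$ and $s_0$ is the initial state. Soundness at the negative unit vectors gives $\Phi_{s_0}\ge0$.

Now write every sum as a chain of binary sums. A subsolution or supersolution of the resulting system restricts to one of the Bellman optimality equation. Value iteration for that equation converges because all policies stop [3]. This gives the required comparison at the state nodes, and monotonicity extends it along the chains. ∎

From now on, $N$ denotes the number of nodes.

## 4 Exact Reductions

Fix a pairwise-constrained action space and a max-linear system with $V=\mu$ on $[0,1]^E$. We show that its nodes contain a recipe for dividing the coordinates into independent groups.

Since $v(0)=0$, we have the following fact.

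> $(\ast)$ A nonnegative vector $u$ that vanishes at the leaves and satisfies $u_i\le T_i(u_{i'},u_{i''})$ elsewhere is zero.

Fix an action $a$. At each maximum node, select an argument that attains the maximum in $v(a)$. Every non-leaf equation then becomes linear:
$$u_i=\alpha_iu_{i'}+\beta_iu_{i''},\qquad \alpha_i,\beta_i\ge0. \tag{1}$$

If $u$ solves (1) with zero leaf values, then $(\ast)$ applies to $|u|$. Hence (1) has a unique solution for all leaf values. If the leaf values are nonnegative, then $(\ast)$ applies to the negative part of $u$. The solution at $x$ is therefore $u_i=\langle y_i^a,x\rangle$ for some vectors $y_i^a\ge0$.

This solution is a subsolution of the original system, so
$$\langle y_i^a,x\rangle\le v_i(x)\quad\text{on }[0,1]^E,\quad\text{with equality at }x=a. \tag{2}$$

A node *serves* $a$ if it can be reached from the root through arguments with positive coefficients in (1). Let $\mathbf 1_j$ be the indicator of $\{j\}\times\mathcal B$, and define
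$$g_i(j):=v_i(\mathbf 1_j).$$
The vector $g_i\in\mathbb R^d_{\ge0}$ does not depend on any action.

**Lemma 4.1 (Serving nodes).** *Let node $i$ serve $a$.*

1. *If $a$ is optimal for $x\in[0,1]^E$, then $v_i(x)=\langle y_i^a,x\rangle$.*
2. *The vector $y_i^a$ vanishes outside $a$, and $y_i^a(j,a_j)=g_i(j)$ for all $j$.*

*Proof.* By (2), $\langle y^a_{\rm root},\mathbf 1_j\rangle\le1$ for each $j$, while $\langle y^a_{\rm root},a\rangle=d$. Hence $y^a_{\rm root}=a$.

The gaps $\delta_i:=v_i(x)-\langle y_i^a,x\rangle$ are nonnegative and satisfy $\delta_i\ge\alpha_i\delta_{i'}+\beta_i\delta_{i''}$. If $a$ is optimal for $x$, the gap is zero at the root, and hence at every serving node. This proves the first claim.

In the same way, the zero entries of $y^a_{\rm root}$ propagate through $y_i^a=\alpha_iy_{i'}^a+\beta_iy_{i''}^a$. The formula for $g_i(j)$ is the first claim with $x=\mathbf 1_j$, for which every action is optimal. ∎

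Give each node $i$ a partition $\mathcal P_i$ of $[d]$. Two coordinates are in the same class if $g_i$ agrees on them and, when $i$ is a linear node, so does $g_h$ for each argument $h$ with a positive coefficient. Also let
$$D_i(j):=\{a_j: i\text{ serves }a\}.$$

**Lemma 4.2 (Independence of classes).** *If $j$ and $l$ lie in different classes of $\mathcal P_i$, then no pair in $D_i(j)\times D_i(l)$ is forbidden.*

*Proof.* Let $i$ serve $a$ and $\dot a$. By the definition of $\mathcal P_i$, some node $h$ serving both actions has $g_h(j)\ne g_h(l)$.

Suppose $(a_j,\dot a_l)$ is forbidden, and let $x$ indicate these two features. No action contains both, so $a$ and $\dot a$ are both optimal for $x$. Lemma 4.1, applied once to each action, gives $g_h(j)=v_h(x)=g_h(l)$. This is a contradiction. ∎

A node *splits* $X\subseteq[d]$ if no class of its partition contains more than half of $X$.

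**Lemma 4.3 (Splitting).** *For every action $a$ and every $X\subseteq[d]$ with $|X|\ge3$, some node serving $a$ splits $X$.*

*Proof.* Suppose not. Then each serving node $i$ has a class $K_i$ that contains a majority of $X$. Let $u_i$ be the value of $g_i$ on $K_i$. It is the unique value that $g_i$ takes on a majority of $X$. Put $u_i=0$ at all other nodes.

At a leaf, $g_i$ has at most one nonzero entry, so $u_i=0$. At any other serving node, Lemma 4.1 gives $g_i=\alpha_ig_{i'}+\beta_ig_{i''}$. Each argument with a positive coefficient serves $a$ and has its vector $g$ constant on $K_i$. For a linear node this is the definition of $\mathcal P_i$, and for a maximum node that vector equals $g_i$. Therefore $u_i=\alpha_iu_{i'}+\beta_iu_{i''}$.

By $(\ast)$, $u=0$. But $g_{\rm root}(j)=\mu(\mathbf 1_j)=1$ for every $j$, so $u_{\rm root}=1$. ∎

We can now remove chance and loops.

**Theorem 4.4 (Exact reductions can be sequentialized).** *Let $\mathcal A\subseteq\mathcal B^d$, $d\ge2$, be pairwise constrained. If $\mathcal A$ has an exact reduction with $S$ states, then it has an exact decision diagram with $(Sd|\mathcal B|)^{O(\log d)}$ states.*

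*Proof.* Apply Lemma 3.6. The diagram executes a recursive procedure on a set $X$ of coordinates, each with a list of available symbols. Initially $X=[d]$ and all symbols are available.

- If $|X|\le2$, the agent outputs available symbols for $X$ that do not form a forbidden pair.
- Otherwise the agent names a node $i$ that splits $X$. The list of each $j\in X$ is intersected with $D_i(j)$. The procedure is then called on each nonempty $X\cap K$, for $K\in\mathcal P_i$, in a fixed order.

Any two coordinates are either decided in the same base case or separated by some named node. By Lemma 4.2, every complete run therefore outputs an action. By Lemma 4.3, every action $a$ is output by a run that names only nodes serving $a$.

The state is the call stack, a list of at most $\log_2d$ pairs (node, class). Symbols already output need not be remembered. Each state offers at most $N+|\mathcal B|^2$ choices. Delete the states from which no run can be completed, and replace each choice by a binary tree. ∎

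The two lemmas also give lower bounds directly, without the $\log d$ in the exponent.

**Corollary 4.5 (Assignments).** *For the permutations of $[n]$, $n\ge3$, every max-linear system with $V=\mu$ has at least $\binom n{\lfloor n/2\rfloor}$ nodes. A decision diagram with $O(n2^n)$ nodes exists.*

*Proof.* Let $i$ split $[n]$. By Lemma 4.2, different classes use disjoint sets of symbols. So all permutations served by $i$ map each class onto the same set. There are at most $\prod_K|K|!\le\lfloor n/2\rfloor!\,\lceil n/2\rceil!$ of them, because every class has size at most $n/2$. By Lemma 4.3, the splitting nodes together serve all $n!$ permutations.

For the upper bound, remember the set of symbols used so far. ∎

The next bound parallels one for decomposable Boolean circuits [15].

**Corollary 4.6 (Treewidth).** *Let $\mathcal A\subseteq\{0,1\}^d$ consist of the independent sets of a graph $G$ with maximum degree $\Delta\ge1$ and treewidth $\mathrm{tw}$. Every max-linear system with $V=\mu$ has $\exp(\Omega(\mathrm{tw}/\Delta^3))$ nodes. An exact reduction with $2^{O(\mathrm{tw})}d$ states exists.*

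*Proof.* We use a standard fact [16]. Suppose that every vertex set $X$ admits a set $Y$ of at most $\ell$ vertices such that no component of $G-Y$ contains more than half of $X$. Then $\mathrm{tw}\le4\ell$.

Take $\ell=\lceil\mathrm{tw}/4\rceil-1$, which we may assume is at least 2, and a set $X$ with no such $Y$. Then $|X|\ge3$, since otherwise $Y=X$ would do.

Let $i$ split $X$, and put $Y_i=\{j:1\notin D_i(j)\}$. By Lemma 4.2, every edge between two classes meets $Y_i$. So each component of $G-Y_i$ lies in one class, and $|Y_i|>\ell$.

Mark each vertex independently with probability $1/(2\Delta)$, and keep the marked vertices that have no marked neighbour. This gives a random action containing each vertex with probability at least $1/(4\Delta)$. The set $Y_i$ contains at least $\ell/(\Delta^2+1)$ vertices with disjoint closed neighbourhoods, and these are kept independently. An action served by $i$ avoids $Y_i$, which has probability at most $\exp(-\ell/(8\Delta^3))$. Lemma 4.3 now gives the lower bound.

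For the upper bound, descend a binary tree decomposition while remembering the values in the current bag. When a vertex first appears, the agent gives it a value compatible with the bag. At a branching, move to a uniformly random child and double all later rewards. The resulting Bellman equations are the usual dynamic program, rescaled. ∎

The exponent in Theorem 4.4 cannot be made constant. For each large fixed $t$, Razgon [17] gives arbitrarily large graphs of treewidth at most $t$ whose vertex covers require nondeterministic read-once branching programs of size $d^{\Omega(t)}$. An exact diagram for the independent sets yields such a program with polynomial overhead. Corollary 4.6 gives a reduction of linear size for the same graphs.

## 5 Approximate Reductions

Section 4 relied on exact equalities, so approximation needs a different argument. Fix a resource-constrained action space. For $C\subseteq U$, let $\chi_C\in\{0,1\}^E$ indicate the options that meet $C$. Then $\mu(\chi_C)\le|C|$. An option is *inside* $\Gamma\subseteq U$ if all its resources belong to $\Gamma$, and $E[\Gamma]$ denotes the set of such options.

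### 5.1 Containers

We compare two kinds of rewards. The first is $\theta M$, a small reward on each option of one large action $M$. The second is $\chi_C$, a full reward on many options that compete for few resources. A small system can value the first above all rewards of the second kind only if $M$ is concentrated in one of a few sets.

The proof follows the outline of Razborov's approximation method [11], which was extended to real-valued gates in [18]. Loops are handled by defining all approximators at once through Tarski's fixed-point theorem [19]. Convexity is used in a sparsification step whose uniform subtraction resembles the Misra–Gries summary [20].

**Lemma 5.1 (Containers).** *Take a Bellman system with $N$ nodes, an integer $k\ge1$, a number $0<\theta\le\frac12$, weights $\omega\in\mathbb R^U_{\ge0}$ and $m>0$. Put $H=N\binom{|U|}{\le2\theta k}$.*

*There are at most $H$ sets $\Gamma\subseteq U$, called containers, each with $\omega(\Gamma)<m$, such that the following holds. If an action $M$ has at most $k/2$ options inside each container, then*
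$$V(\theta M)\le\max\Big\{V(\chi_C):\ |C|\le k+1+\frac{\omega(U)\ln H}{m}\Big\}.$$

*Proof.* **Step 1: approximators.** A *form* is a function $\ell(x)=c+\langle y,x\rangle$ with $y\ge0$ whose support is an action. Its *width* is the size of its support. A *test set* of $\ell$ is obtained by taking at most one resource from each option in the support.

Let $R$ be a bounded function on $[0,1]^E$. Define $\psi$ on subsets of $U$ by downward induction:
$$\psi(P):=\begin{cases}R(\chi_P)&\text{if }|P|>2\theta k,\\ \max\{R(\chi_P),\tau(P)\}&\text{otherwise.}\end{cases}$$
Here $\tau(P)$ is the largest $t$ for which $\{u\notin P:\psi(P+u)\ge t\}$ has weight at least $m$. If there is no such $t$, then $\tau(P)=-\infty$.

A form is *admissible* for $R$ if $\ell(\chi_P)\le\psi(P)$ for all its test sets $P$. Let $\widehat R$ be the pointwise supremum of the admissible forms of width at most $k$.

The map $R\mapsto\widehat R$ preserves order. If $c_0\le R\le c_1$, then also $c_0\le\widehat R\le c_1$. Indeed, $\psi$ lies between these bounds, the constant $c_0$ is admissible, and every form attains its maximum at $\chi_P$ for one of its test sets.

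Consider the complete lattice of tuples of functions $(F_i)$ with $v_i(0)\le F_i\le v_i(\mathbf 1)$. Update a tuple by giving each leaf its defining function and each other node the function $\widehat{R_i}$, where
$$R_i:=T_i(F_{i'},F_{i''}).$$
This is an order-preserving map of the lattice into itself, so it has a fixed point. Fix one. Every $F_i$ is then a supremum of forms of width at most $k$. In particular, all $F_i$ and $R_i$ are nondecreasing.

Write $\psi_i$ and $\tau_i$ for the functions built from $R_i$. The containers are
$$\Gamma_i(P):=\{u\notin P:\psi_i(P+u)>\psi_i(P)\},\qquad|P|\le2\theta k.$$
Each has weight less than $m$, since otherwise $\tau_i(P)>\psi_i(P)$.

**Step 2: a subsolution.** There are at most $H$ sets $\{u\notin P:\psi_i(P+u)\ge\tau_i(P)\}$ with $|P|\le2\theta k$ and $\tau_i(P)$ finite. Each has weight at least $m$. Draw $\lfloor\omega(U)\ln H/m\rfloor+1$ resources independently, in proportion to $\omega$. By a union bound, they meet all these sets with positive probability. Fix such a set $C_0$, taking $C_0=\emptyset$ if there is nothing to meet.

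Let $C\supseteq C_0$. We claim that $\psi_i(P)\le R_i(\chi_C)$ for all $P\subseteq C$. If $\psi_i(P)=R_i(\chi_P)$, this is monotonicity. Otherwise $\psi_i(P)=\tau_i(P)\le\psi_i(P+u)$ for some $u\in C\setminus P$, and downward induction applies.

Every form $\ell$ has a test set $P\subseteq C$ with $\ell(\chi_P)=\ell(\chi_C)$. Hence $F_i(\chi_C)\le R_i(\chi_C)$. So $F(\chi_C)$ is a subsolution at $\chi_C$, and
$$F_{\rm root}(\chi_C)\le V(\chi_C)\qquad\text{for all }C\supseteq C_0. \tag{3}$$

**Step 3: sparsification.** Let $M$ satisfy the hypothesis. Let $\ell$ be admissible for $R_i$, with support $Z\subseteq M$ and $k<|Z|\le2k$. We find an admissible form with smaller support and the same value at $\theta M$. Put
$$\ell_t(x):=\ell(x)-t\sum_{e\in Z}(x_e-\theta).$$
Then $\ell_t(\theta M)=\ell(\theta M)$. For every test set $P$ of $\ell$,
$$\ell_t(\chi_P)=\ell(\chi_P)+t(\theta|Z|-|P|).$$
Increase $t$ from zero until a coefficient vanishes, or until a further increase would violate a constraint $\ell_t(\chi_P)\le\psi_i(P)$. If a coefficient vanishes, we are done.

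Otherwise all coefficients are still positive, and some test set $P$ with $|P|<\theta|Z|\le2\theta k$ is tight. Let $u$ belong to an option of $Z$ that does not meet $P$. Then
$$\psi_i(P+u)\overset{(a)}{\ge}\ell_t(\chi_{P+u})\overset{(b)}{>}\ell_t(\chi_P)=\psi_i(P),$$
where (a) holds because $P+u$ is a test set, and (b) because that option has a positive coefficient. Thus $|Z|-|P|>k/2$ options of $M$ lie inside $\Gamma_i(P)$, contrary to the hypothesis.

**Step 4: a supersolution.** Let $x=\theta M$ and $\varepsilon>0$. The function $T_i$ has a supporting affine function at $(F_{i'}(x),F_{i''}(x))$, and its slopes are nonnegative.

Choose forms of width at most $k$ below $F_{i'}$ and $F_{i''}$ that nearly attain them at $x$. Delete their coefficients outside $M$. This only lowers them and keeps their values at $x$. Substituting them into the supporting function gives a form $\ell\le R_i$ with support in $M$, width at most $2k$, and $\ell(x)\ge R_i(x)-\varepsilon$.

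This form is admissible. Repeating Step 3 reduces its width to at most $k$. Letting $\varepsilon\to0$ gives $F_i(x)\ge R_i(x)$. So $F(x)$ is a supersolution, and
$$V(\theta M)\le F_{\rm root}(\theta M). \tag{4}$$

**Step 5: comparison.** Let $\ell\le F_{\rm root}$ be a form of width at most $k$. Obtain $C$ from $C_0$ by adding one resource from each option in its support. By (3),
$$\ell(\theta M)\le\ell(\chi_C)\le F_{\rm root}(\chi_C)\le V(\chi_C).$$
Take the supremum over $\ell$ and use (4). ∎

We apply the lemma to a random action. A *fractional action* is a vector $y\in\mathbb R_{\ge0}^E$ with $\sum_{e\ni u}y_e\le1$ for every resource $u$.

**Proposition 5.2 (Small systems force dense sets).** *In the setting of Lemma 5.1, suppose that $H\le\mathrm e^k$, $|E|\le\mathrm e^k$, and $\mu/\kappa-\xi\le V\le\mu+\xi$ on $[0,1]^E$, where $\kappa\ge1$ and $\xi\ge0$. Let $y$ be a fractional action with $y(E[\Gamma])\le rk/150$ whenever $\omega(\Gamma)<m$. Then*
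$$y(E)\le\frac{4r\kappa}{\theta}\Big(3k+\frac{k\,\omega(U)}m+2\xi\Big).$$

*Proof.* Mark each option $e$ independently with probability $y_e/(2r)$. Let $M$ consist of the marked options that meet no other marked option. A marked option survives with probability at least $\frac12$, so $\mathbb E|M|\ge y(E)/(4r)$.

The number of marked options inside a container has mean at most $k/300$. It exceeds $k/2$ with probability at most $(\mathrm e/150)^{k/2}\le\mathrm e^{-2k}$. So the hypothesis of Lemma 5.1 fails with probability at most $\mathrm e^{-k}$. This event contributes at most 1 to $\mathbb E|M|$.

Outside this event, the lemma gives $\theta|M|/\kappa-\xi\le k+1+k\omega(U)/m+\xi$. Combining these bounds proves the claim. ∎

### 5.2 From Bellman Systems to Diagrams

A *$b$-block* is a set of options that contains no action of size greater than $b$. A *$b$-fragmentation* is a union of $b$-blocks, no two of which share a resource. This is a version of fractional fragility [21]. The proof below shows that any small system can be imitated by discarding options until the problem falls apart into such blocks.

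**Theorem 5.3 (Approximate reductions can be sequentialized).** *Let a resource-constrained action space have a $\kappa$-accurate Bellman system with $N\ge2$ nodes. Put $n=|E|+|U|$. Then it has an $O(r\kappa\log^2n)$-accurate decision diagram with $N^{O(r^2\kappa\log^3n)}$ states.*

*Proof.* Accuracy forces every $x_e$ to occur as a leaf, so $N\ge|E|$. Set
$$k=\lceil2\ln N\rceil,\qquad\theta=\frac1{4\ln(|U|+1)},\qquad\Lambda=2\log_2(4|E|),$$
$$m=\frac{24r^2\Lambda\kappa k}\theta,\qquad\kappa'=\frac{3600\,r\Lambda\kappa}\theta .$$
Then $H\le\mathrm e^k$ and $|E|\le\mathrm e^k$.

*Finding one block.* Let $w\ge0$ be weights on the options with $w(E)=1$. We find a $2m$-block $F$ of positive weight such that the options sharing a resource with $F$, including its own, weigh at most $\kappa'w(F)$.

Let $W_u=\sum_{e\ni u}w_e$, and call $\max_{u\in e}W_u$ the *height* of $e$. The options with $w_e\ge1/(2|E|)$ carry at least half the weight. Their heights fall into at most $\log_2(4|E|)$ dyadic intervals. So some set $E'$ of them has $w(E')\ge1/\Lambda$ and all its heights in one interval $(h/2,h]$.

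Put $y=w/h$ on $E'$ and $y=0$ elsewhere, and put $\omega=W/h$. Then $y$ is a fractional action, and
$$\omega(U)\le r/h\le r\Lambda\,y(E).$$
If $\omega(U)<m$, take $\Gamma=U$. Otherwise
$$\frac{4r\kappa k}\theta\Big(3+\frac{\omega(U)}m\Big)\le\frac{16r\kappa k\,\omega(U)}{\theta m}=\frac{2\,\omega(U)}{3r\Lambda}<y(E).$$
Proposition 5.2 with $\xi=0$ then yields a set $\Gamma$ with $\omega(\Gamma)<m$ and $y(E[\Gamma])>rk/150$.

In both cases, $F:=E'\cap E[\Gamma]$ satisfies $\omega(\Gamma)\le\kappa'y(F)$. The options meeting $\Gamma$ therefore weigh at most $h\,\omega(\Gamma)\le\kappa'w(F)$. Every option of $F$ has a resource $u\in\Gamma$ with $\omega_u>\frac12$, so $F$ is a $2m$-block.

*Finding fragmentations.* Keep $F$, set to zero the weights of all options that share a resource with it, renormalize, and repeat. For every $w\ge0$ this produces a $2m$-fragmentation of weight at least $w(E)/\kappa'$.

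By the minimax theorem, some distribution on $2m$-fragmentations contains each option with probability at least $1/\kappa'$. By Carathéodory's theorem, its support can be taken to have at most $|E|+1$ members.

*Building the diagram.* The agent picks one of these fragmentations. It then visits the blocks in order and picks one of the at most $(|E|+1)^{2m}$ actions in each. Every run outputs an action. For any $x\ge0$, some fragmentation retains at least a $1/\kappa'$ fraction of the reward of an optimal action. The diagram has $O(|E|^2(|E|+1)^{2m})$ states, which is within the stated bound. ∎

### 5.3 The Price of Accuracy

For matchings we can be more precise. Let $U$ consist of the $n+n$ vertices of a bipartite graph. For $1\le k\le n$ and $0<\eta\le1$, set
$$\omega\equiv1,\qquad m=\frac{\sqrt{kn}}5,\qquad\theta=\frac{\eta^2}{20\ln(\mathrm en/k)}. \tag{5}$$
Since $\ln(20L)\le3L$ for $L\ge1$, we have
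$$2\theta\ln\frac{\mathrm en}{\theta k}\le\frac{\eta^2}{10}\Big(4+2\ln\frac1\eta\Big)\le\frac\eta2 .$$
Therefore
$$H\le N\mathrm e^{\eta k/2}. \tag{6}$$

Suppose the graph is $\Delta$-regular and its biadjacency matrix has second singular value $\sigma\le\Delta\sqrt{k/n}/30$. Take $y\equiv1/\Delta$. For $|\Gamma|<m$, the expander mixing lemma gives
$$y(E[\Gamma])\le\frac{m^2}{4n}+\frac{\sigma m}{2\Delta}\le\frac k{75}.$$
Apply Proposition 5.2 with $r=2$ and $\eta=1$. Whenever $N\le\mathrm e^{k/2}$ and $|E|\le\mathrm e^k$, we obtain
$$n\le160\,\kappa\ln(\mathrm en/k)\,\big(13\sqrt{kn}+2\xi\big). \tag{7}$$

**Theorem 5.4 (Size–accuracy trade-off).** *Let the actions be the matchings of $K_{n,n}$, with $n$ large. Let $n^7\le N\le2^n$ and $t=n/\ln N$. Every $\kappa$-accurate Bellman system with $N$ nodes has*
$$\kappa=\Omega\big(\sqrt t/\log(2t)\big).$$
*A decision diagram with at most $N$ nodes achieves $\kappa=O(\sqrt t)$.*

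*Proof.* For the lower bound, use (7) with $\sigma=\xi=0$ and $k=\lceil2\ln N\rceil$. If $k>n$, the claim is trivial.

The upper bound uses colour coding [22]. Let $k\le n$ be a power of two, and let $q$ be the least power of two with $q\ge\sqrt{n/k}$. Hash each left vertex to a group in $[q]$. Independently, hash each right vertex to a pair (group, colour) in $[q]\times[2k]$. Use pairwise independent hash families, each with $O(n^2)$ members.

The agent picks the two hash functions and then processes the left vertices group by group. Each left vertex either passes or takes a right vertex of its group whose colour has not yet been used in that group. Every run outputs a matching. In binary form the diagram has $O(n^64^k)$ nodes.

Fix a matching $M$. Call an edge of $M$ *kept* if its ends lie in one group and no other edge of $M$ within that group has the same colour. The agent can take all kept edges together. Under random hash functions, each edge is kept with probability at least
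$$\frac1q-\frac n{2kq^3}\ge\frac1{2q}.$$
So the diagram is $2q$-accurate. Choose $k=\Theta(\log N)$. ∎

The last result compares arbitrary systems with the unmerged tree of [2]. For matchings, that tree has $O(n|\mathcal A|)$ nodes.

**Theorem 5.5 (The blow-up is unavoidable).** *Fix $\kappa\ge1$.*

1. *There are $\varepsilon,c>0$ and explicit bounded-degree bipartite graphs on $n+n$ vertices, for infinitely many $n$, with the following property. If $\mathcal A$ is the set of matchings, every Bellman system with $\mu/\kappa-\varepsilon n\le V\le\mu+\varepsilon n$ has at least $|\mathcal A|^c$ nodes.*
2. *For every $0<\eta<1$ and all large $n$, there is a set $\mathcal A$ of $2^{\Theta(n)}$ perfect matchings of $K_{n,n}$ for which every $\kappa$-accurate Bellman system has at least $|\mathcal A|^{1-\eta}$ nodes.*

*Proof.* In both parts let $k=\lfloor\rho n\rfloor$ for a sufficiently small constant $\rho>0$.

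For the first part, choose $\rho$ and then $\varepsilon$ so that (7) fails with $\xi=\varepsilon n$. Bipartite Ramanujan graphs have $\sigma\le2\sqrt{\Delta-1}$, and explicit infinite families exist for arbitrarily large fixed $\Delta$ [23]. So the condition on $\sigma$ can be met. Hence $N>\mathrm e^{k/2}$ for large $n$, while $|\mathcal A|\le(\Delta+1)^n$.

For the second part, use the parameters (5) and draw $\lfloor\mathrm e^k\rfloor$ independent uniform perfect matchings. With high probability they are distinct.

Let $\Gamma$ have $s$ left and $s'$ right vertices, with $s+s'<m$. Put $j=\lfloor k/2\rfloor+1$. A uniform perfect matching has at least $j$ edges inside $\Gamma$ with probability at most
$$\binom sj\Big(\frac{s'}n\Big)^j\le\Big(\frac{\mathrm em^2}{4nj}\Big)^j\le\Big(\frac{\mathrm e}{50}\Big)^{k/2}\le\mathrm e^{-k}.$$
This happens for $n$ or more of the sampled matchings with probability at most $(\mathrm e/n)^n$. There are at most $4^n$ sets $\Gamma$. So we can fix a sample $\mathcal A$ in which it happens fewer than $n$ times for every $\Gamma$.

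Suppose $N\le|\mathcal A|^{1-\eta}$. Lemma 5.1 assumes nothing about accuracy, so we may apply it with the options and resources of $K_{n,n}$. By (6), $nH<|\mathcal A|$ for large $n$. Some $M\in\mathcal A$ therefore satisfies its hypothesis. Since $V(\chi_C)\le|C|$, we get
$$\theta n/\kappa\le V(\theta M)\le k+1+2nk/m\le12\sqrt{kn}.$$
This is false when $\rho$ is small enough. ∎

In the first part, $\mu$ is the value of a linear program with $O(n)$ variables and constraints. So two-action MDPs can require exponentially more space than linear programs, even at a constant additive error in the normalized value.

The theorem also shows why the aggregations of [2, 5] must depend on the rewards. Binarize the two-step environment, and choose any abstraction and any weighting of histories that ignore the rewards. The surrogate MDP is then a reduction with $f\ge0$. If it preserves values to the accuracy of the first part, it has $|\mathcal A|^{\Omega(1)}$ states, although the original environment has only $O(\log|\mathcal A|)$.

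## 6 Conclusion & Outlook

For the action spaces studied here, sequentialization with merged prefixes is close to the best reward-independent reduction. Chance and loops save at most a quasi-polynomial amount in the exact case. For assignments, even soft backups improve the size–accuracy trade-off by at most a logarithmic factor in accuracy. An agent that avoids these costs must leave our model, for example by calling an optimizer inside the backup or by adapting its states to the rewards.

Three questions remain open. We do not know whether Theorem 4.4 holds for every subset of $\mathcal B^d$, since Lemma 4.2 uses the pairwise form of the constraints. We do not know whether the logarithmic losses in Theorems 5.3 and 5.4 are necessary. Finally, Lemma 5.1 uses convexity, so it does not cover reductions to games with a minimizing player.
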